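\documentclass[10pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\He}{He}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\title{A short proof that gradient flow on a nonlinear autoencoder\\ recovers a spike hidden from PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A direction that leaves no trace in the covariance of the data can still be learned when its latent variable depends on that of a visible direction. Conde Mendes et al.\ established this for a one-neuron autoencoder in the spiked cumulant model. Their main theorem distinguishes four regimes of the population gradient flow, and each regime is proved by its own comparison argument.

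We give one short, self-contained proof of all four. While the flow escapes from its initialization, the overlaps are bounded by a growing exponential, so their time integral is small uniformly in the dimension. An integrating factor then removes every term of the equation for the hidden overlap, except the forcing by the visible one.

The same proof covers forcing of any finite order, gives a deterministic recovery time, and dispenses with two hypotheses of the original theorem.
\end{abstract}

\section{Introduction}

Extracting a direction from the higher-order statistics of high-dimensional data is usually much slower than extracting one from the covariance. Models with a spike in the cumulants make this gap precise \cite{szekely,bardone}. They also show that it can close. When the latent variables of two spikes are linearly correlated, learning the first spike speeds up learning the second, both in classification \cite{bardone} and in denoising \cite{diffusion}.

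Conde Mendes et al.\ \cite{source} found a similar effect for latent variables that are dependent but uncorrelated, where PCA has no access to the second spike. Their Theorem~4.2 gives conditions under which the gradient flow of a minimal autoencoder weakly recovers both spikes, one, or neither. Its proof \cite[Appendix~A.3]{source}, the only one we know of, takes several pages and treats four cases in turn. In this work we prove the whole theorem in about a page, by integrating three scalar differential relations.

\paragraph{The data model.}
Let $d\ge3$, and let $\bu^\star,\bv^\star\in\R^d$ be orthogonal vectors of norm $\sqrt d$, as in \cite[Section~4]{source}. A sample is
\begin{equation}\label{eq:model}
\bx=\lambda\frac{\bu^\star}{\sqrt d}+S\Big(\nu\frac{\bv^\star}{\sqrt d}+\bz\Big),
\qquad
S=\id_d-(1-\eta)\frac{\bv^\star\bv^{\star\top}}{d},
\qquad
\eta=\frac1{\sqrt{1+\E[\nu^2]}}.
\end{equation}
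The noise $\bz\sim\mathcal N(0,\id_d)$ is independent of the latent pair $(\lambda,\nu)$. The law of this pair does not depend on $d$, has finite second moments, and satisfies $\E[\lambda]=\E[\nu]=\E[\lambda\nu]=0$.

Put $U=[\bu^\star,\bv^\star]/\sqrt d\in\R^{d\times2}$ and $Z=(Z_1,Z_2)=U^\top\bz$. The projection of a sample on the spikes is
\begin{equation}\label{eq:X}
(X_1,X_2):=U^\top\bx=\big(\lambda+Z_1,\ \eta(\nu+Z_2)\big),
\end{equation}
and the orthogonal component is an independent standard Gaussian. The density of $\bx$ with respect to $\mathcal N(0,\id_d)$ is therefore $\tilde L(U^\top\bx)$, for a function $\tilde L$ that does not depend on $d$.

\paragraph{The autoencoder and its training.}
Given an activation $\sigma$ and a unit vector $\tw$ (written $\bw/\sqrt d$ in \cite{source}), the network reconstructs $\bx$ as $\tw\,\sigma(\tw^\top\bx)$. Its population loss is
\begin{equation}\label{eq:loss}
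\mathcal L(\tw)=\E\big\|\bx-\tw\,\sigma(\tw^\top\bx)\big\|^2=\E\|\bx\|^2+\E\big[g(\tw^\top\bx)\big],
\qquad g(z):=\sigma(z)^2-2z\sigma(z).
\end{equation}
The weights follow the spherical gradient flow
\begin{equation}\label{eq:flow}
\frac{d\tw}{dt}=-(\id_d-\tw\tw^\top)\nabla\mathcal L(\tw),
\qquad \tw(0)\sim\mathrm{Unif}(\mathbb S^{d-1}).
\end{equation}
The overlaps $m=(m_u,m_v):=U^\top\tw$ start at order $d^{-1/2}$. A spike is \emph{weakly recovered} when the absolute value of its overlap reaches a positive constant independent of $d$.

\paragraph{Escape from the initialization.}
The tools we use are standard. The reduction to two overlaps, through a Hermite expansion of the likelihood ratio, comes from \cite{bardone,source}. Estimating escape times by inequalities of Gr\"onwall and Bihari--LaSalle type is the method of \cite{benarous}. Comparison with the linearized flow near an unstable equilibrium is classical, and our first two steps are a planar version of the estimates used for small initializations in \cite{li}. The picture of a learned coordinate driving a new one underlies the staircase phenomenon \cite{abbe} as well as \cite{bardone,source}. We prove everything we need from these works.

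Our contribution is the treatment of $m_v$. Its equation can be written exactly as $\dot m_v=h(m_u)+b(m)\,m_v$, with $b(m)=O(\|m\|)$. The escape takes a time of order $\log d$, but the integral of $\|m\|$ over that time stays small. Neither the sign nor the form of $b$ then matters:
\begin{center}
\textbf{During the escape, all terms containing $m_v$ are absorbed by a bounded integrating factor,\\ and the forcing $h(m_u)$ alone decides whether $\bv^\star$ is recovered.}
\end{center}

\section{Autoencoder: dynamics of the overlaps}

In this section we write the loss as a power series in the overlaps and state the theorem in terms of its coefficients. Throughout, we assume
\begin{equation}\label{eq:H}
\tilde L\in L^2\big(\mathcal N(0,\id_2)\big),\qquad g\in L^2\big(\mathcal N(0,1)\big).
\end{equation}
Both conditions follow from the hypotheses of \cite[Lemma~4.1]{source}. With $\He_k$ the probabilists' Hermite polynomials, define
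\[
c^L_{i,j}:=\E\big[\tilde L(Z)\He_i(Z_1)\He_j(Z_2)\big]=\E\big[\He_i(X_1)\He_j(X_2)\big],
\qquad
c^g_k:=\E\big[g(Z_1)\He_k(Z_1)\big],
\]
and set $C_{i,j}:=c^L_{i,j}\,c^g_{i+j}$ and $C_2:=C_{2,0}$. In the notation of \cite{source}, $c_k^g=c_k^{\sigma^2}-2c_k^{z\sigma}$, $C_{2,1}=C_3$ and $C_{3,1}=C_{(3,1)}$.

\begin{lemma}[The loss as a power series in the overlaps]\label{lem:expansion}
On the unit sphere, $\mathcal L(\tw)=\E\|\bx\|^2+F(m)$, where
\begin{equation}\label{eq:F}
F(m)=\sum_{i,j\ge0}\frac{C_{i,j}}{i!\,j!}\,m_u^i\,m_v^j
\end{equation}
does not depend on $d$. The series converges absolutely for $\|m\|\le1$, so $F$ is analytic for $\|m\|<1$.
\end{lemma}

This is the expansion of \cite[Lemma~4.1]{source}, and Appendix~\ref{app:hermite} gives a short proof. It shows that the flow \eqref{eq:flow} is uniquely defined as long as $\|m\|<1$, which will be the case on all the events and time intervals considered below.

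By \eqref{eq:X}, we have $\E[X_1]=\E[X_2]=\E[X_1X_2]=\E[X_2^2-1]=0$. Hence
\begin{equation}\label{eq:zero}
C_{1,0}=C_{0,1}=C_{1,1}=C_{0,2}=0.
\end{equation}
Let $p\ge2$ be the smallest integer with $C_{p,1}\neq0$, and put $p=\infty$ if there is none.

\begin{theorem}[Weak recovery under population gradient flow]\label{thm:main}
Consider the flow \eqref{eq:flow} under assumption \eqref{eq:H}. Suppose first that $C_2<0$. For every $\delta>0$ there are constants $\epsilon,\epsilon_1,\epsilon_2,B>0$, independent of $d$, such that, with
\[
T=\frac{\log(\epsilon\sqrt d)}{|C_2|}=\Theta(\log d),
\]
the following holds with probability larger than $1-\delta$ for all large $d$.
\begin{itemize}
\item[(i)] \textbf{Both spikes.} If $p<\infty$, then $|m_u(T)|\ge\epsilon_1$ and $|m_v(T)|\ge\epsilon_2$.
\item[(ii)] \textbf{Only $\bu^\star$.} If $p=\infty$, then $|m_u(T)|\ge\epsilon_1$ and $|m_v(t)|\le B/\sqrt d$ for all $t\in[0,T]$.
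\end{itemize}
Suppose instead that $C_2\ge0$.
\begin{itemize}
\item[(iii)] \textbf{Neither spike.} For every sequence of times $t_d=o(\sqrt d)$, with probability tending to one, $\|m(t)\|\le2d^{-1/4}$ for all $t\in[0,t_d]$.
\end{itemize}
\end{theorem}

We outline the argument here and give every detail in Appendix~\ref{app:proof}.

\begin{proof}[Idea of the proof]
By \eqref{eq:zero}, the overlaps satisfy $\dot m=(-C_2m_u,0)+O(\|m\|^2)$. Let $a=\max(-C_2,0)$. Integrating the derivative of $e^{at}/\|m\|$ gives $\|m(t)\|\le2\|m(0)\|e^{at}$ on the relevant time interval, which proves (iii) when $a=0$. When $a>0$, integrating the derivative of $e^{-at}m_u$ shows that $m_u$ keeps its sign and is of order $e^{at}/\sqrt d$. Finally, $\int_0^T\|m\|\,dt$ is small, so the equation $\dot m_v=h(m_u)+b(m)m_v$ has an integrating factor between $1/2$ and $2$. Up to an error $O(d^{-1/2})$, the overlap $m_v(T)$ is thus comparable to $\int_0^Th(m_u)\,dt$. This integral is of order $\epsilon^p$ if $p<\infty$, and is zero otherwise.
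\end{proof}

\paragraph{Connection with the original statement.}
Theorem~\ref{thm:main} contains the four items of \cite[Theorem~4.2]{source}.
\begin{itemize}
\item The first item ($C_2<0$, $C_{2,1}\ne0$) is (i) with $p=2$.
\item The second item ($C_2<0$, $C_{2,1}=0$, $C_{3,1}\ne0$) is (i) with $p=3$.
\item The third item assumes $C_2<0$, $p=\infty$ and $C_{2,2}>2C_2$. It concludes that $|m_u(T)|\ge\epsilon_1$ and $|m_v(T)|\le d^{-1/2+\delta_2}$ for any fixed $\delta_2>0$. This follows from (ii), which needs no condition on $C_{2,2}$.
\item The fourth item ($C_2\ge0$) asks for a bound $A_d\to0$ on both overlaps up to time $t_d$. This is (iii), with $A_d=2d^{-1/4}$.
\end{itemize}
The original theorem also assumes that $\mathcal L$ is four times continuously differentiable. We only use the validity of \eqref{eq:F} near the origin, so activations such as ReLU and ELU need no smoothing.

\paragraph{Comparison with the original proof.}
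For its first three items, the proof in \cite{source} confines the trajectory to a sector $|m_v|<\Gamma|m_u|$, with the help of a lemma on ratios of random projections. The second item adds a waiting time and a cubic barrier. The third uses the condition on $C_{2,2}$ to fix the sign of the term $m_u^2m_v$. The fourth compares each overlap with an auxiliary differential equation, sign by sign. None of these constructions is needed here, and all finite values of $p$ are handled by one computation. The integrating factor also absorbs the terms $-C_{1,2}m_um_v-\frac12C_{0,3}m_v^2$ of $\dot m_v$. The hypotheses allow these terms, although the cubic remainder bound used for the first item in \cite{source} does not include them.

\paragraph{Remark on the correlation exponent.}
The correlation exponent $k^\star$ of \cite{source} is the least $k$ with $\E[\lambda^k\nu]\ne0$. Under \eqref{eq:H}, all moments of $(X_1,X_2)$, and hence of $(\lambda,\nu)$, are finite. The identity $\E[\He_k(x+Z_1)]=x^k$ then gives
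\[
C_{k,1}=\eta\,\E[\lambda^k\nu]\,c^g_{k+1}.
\]
So, for every finite $k^\star\ge2$, both spikes are weakly recovered in logarithmic time provided that $C_2<0$ and $c^g_{k^\star+1}\ne0$. The original theorem gives this for $k^\star=2,3$.

\section{Conclusion}

The four regimes found in \cite{source} follow from one growth bound and one integrating factor. The outcome of the escape depends only on the sign of $C_2$ and on whether some coefficient $C_{k,1}$ is nonzero. Like the original theorem, our result concerns the population flow up to weak recovery. It does not address the later dynamics, sampling noise, or the replica predictions of \cite{source}.

\appendix

\section{Proofs for the population gradient flow}

\subsection{Power series of the loss}\label{app:hermite}

We use two textbook facts. First, the $\He_k$ form an orthogonal basis of $L^2(\mathcal N(0,1))$ with squared norms $k!$, and their products form an orthogonal basis of $L^2(\mathcal N(0,\id_2))$. Second, Gaussian integration by parts gives $\E[\He_k(G)f(G)]=\E[f^{(k)}(G)]$ for $G\sim\mathcal N(0,1)$ and any polynomial $f$.

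\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Let $W=\tw^\top\bz\sim\mathcal N(0,1)$. Then $W-m_uZ_1-m_vZ_2$ is independent of $Z$. For a polynomial $f$, integrating by parts in $Z_1$, in $Z_2$, and then in $W$ gives
\[
\E\big[\He_i(Z_1)\He_j(Z_2)f(W)\big]=m_u^im_v^j\,\E\big[f^{(i+j)}(W)\big]=m_u^im_v^j\,\E\big[\He_{i+j}(W)f(W)\big].
\]
The first and last expressions are continuous in $f\in L^2(\mathcal N(0,1))$, so they also agree for $f=g$. By \eqref{eq:loss}, $\mathcal L(\tw)-\E\|\bx\|^2=\E[\tilde L(Z)g(W)]$. Expanding $\tilde L$ in the Hermite basis turns this inner product into \eqref{eq:F}. The series converges absolutely by the Cauchy--Schwarz and Bessel inequalities. Since $d\ge3$, every $m$ with $\|m\|\le1$ arises from some unit vector $\tw$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

The spherical gradient depends only on the values of $\mathcal L$ on the sphere, so we may replace $\nabla\mathcal L(\tw)$ by $U\nabla F(m)$ in \eqref{eq:flow}. Multiplying by $U^\top$ gives
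\[
\dot m=V(m):=-(\id_2-mm^\top)\nabla F(m).
\]
The field $V=(V_u,V_v)$ is analytic near the origin and does not depend on $d$. By \eqref{eq:zero}, $V(0)=0$ and $DV(0)=\operatorname{diag}(-C_2,0)$. Split its second component as
\[
V_v(m)=h(m_u)+b(m)\,m_v,
\qquad
h(x):=V_v(x,0)=-\sum_{k\ge2}\frac{C_{k,1}}{k!}x^k,
\qquad
b(m):=\int_0^1\partial_2V_v(m_u,\theta m_v)\,d\theta.
\]
By Taylor's theorem, there are $\rho\in(0,1)$ and $K,c>0$, independent of $d$, such that for $\|m\|\le\rho$,
\begin{equation}\label{eq:taylor}
\|V(m)+(C_2m_u,0)\|\le K\|m\|^2,
\qquad
|b(m)|\le K\|m\|,
\qquad
|h(m_u)|\ge c\,|m_u|^p\quad\text{if }p<\infty.
\end{equation}
If $p=\infty$, then $h\equiv0$.

\paragraph{Step 1: the norm of the overlaps.}
Let $a=\max(-C_2,0)$ and $r(t)=\|m(t)\|$. Almost surely $r(0)>0$, and then $r$ never vanishes because the origin is an equilibrium. While $r\le\rho$, the first bound in \eqref{eq:taylor} gives $\dot r=m^\top V(m)/r\le ar+Kr^2$, that is,
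\[
\frac{d}{dt}\,\frac{e^{at}}{r(t)}\ge-Ke^{at}.
\]
Consequently, for any $\tau\ge0$,
\begin{equation}\label{eq:growth}
2Kr(0)\int_0^\tau e^{at}\,dt\le1
\quad\text{and}\quad
2r(0)e^{a\tau}<\rho
\qquad\Longrightarrow\qquad
r(t)\le2r(0)e^{at}\quad\text{on }[0,\tau].
\end{equation}
Indeed, integrating and using the first hypothesis gives $e^{at}/r(t)\ge1/(2r(0))$ for $t\le\tau$, up to the first time at which $r=\rho$. The second hypothesis then shows that $r$ cannot reach $\rho$ on $[0,\tau]$.

If $C_2\ge0$, then $a=0$. For large $d$, \eqref{eq:growth} with $\tau=t_d$ gives $r\le2d^{-1/4}$ on $[0,t_d]$, unless $r(0)>d^{-1/4}$ or $2Kt_d\,r(0)>1$. Since $\E[r(0)^2]=2/d$, Markov's inequality bounds the probability of these exceptions by $2/\sqrt d+8K^2t_d^2/d\to0$. This proves (iii).

\paragraph{Step 2: the visible spike.}
From now on $a=-C_2>0$. Writing $\tw(0)$ as a normalized Gaussian vector shows that $\sqrt d\,m(0)$ converges in law to $\mathcal N(0,\id_2)$. Hence there is $R=R(\delta)\ge1$ such that, for large $d$, the event
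\[
\sqrt d\,|m_u(0)|\ge1/R,\qquad\sqrt d\,r(0)\le R
\]
has probability larger than $1-\delta$. We work on this event. Fix $\epsilon>0$ with
\begin{equation}\label{eq:eps}
2R\epsilon<\rho,\qquad 8KR^3\epsilon\le a,
\end{equation}
and take $d>\epsilon^{-2}$, so that $T>0$. Put $s(t)=e^{at}/\sqrt d$. Then $s(T)=\epsilon$ and $\int_0^Ts\,dt\le\epsilon/a$. By \eqref{eq:eps}, both hypotheses of \eqref{eq:growth} hold with $\tau=T$, so $r\le2Rs<\rho$ on $[0,T]$. The first bound in \eqref{eq:taylor} now gives
\[
\Big|\frac{d}{dt}\,\frac{m_u}{s}\Big|=\frac{|\dot m_u-am_u|}{s}\le\frac{Kr^2}{s}\le4KR^2s.
\]
The ratio $m_u/s$ starts with absolute value at least $1/R$, and it changes by at most $4KR^2\epsilon/a\le1/(2R)$. Therefore
\begin{equation}\label{eq:mu}
|m_u(t)|\ge\frac{s(t)}{2R}\qquad\text{on }[0,T].
\end{equation}
In particular $|m_u(T)|\ge\epsilon_1:=\epsilon/(2R)$.

\paragraph{Step 3: the hidden spike.}
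The second bound in \eqref{eq:taylor} gives $\int_0^T|b(m(t))|\,dt\le2KR\epsilon/a\le1/4$. The integrating factor $J(t):=\exp\big(-\int_0^tb(m(t'))\,dt'\big)$ therefore lies in $[1/2,2]$ on $[0,T]$. From $\dot m_v=h(m_u)+b(m)m_v$ we obtain
\begin{equation}\label{eq:mv}
J(t)\,m_v(t)=m_v(0)+\int_0^tJ(t')\,h(m_u(t'))\,dt'.
\end{equation}

If $p=\infty$, the integral vanishes and $|m_v(t)|\le2|m_v(0)|\le2R/\sqrt d$ on $[0,T]$. This proves (ii) with $B=2R$.

If $p<\infty$, the third bound in \eqref{eq:taylor} and \eqref{eq:mu} give $|h(m_u)|\ge c\,(s/(2R))^p>0$ on $[0,T]$. The integrand in \eqref{eq:mv} is continuous and never zero, so its sign is constant. Using $\int_0^Ts^p\,dt=(\epsilon^p-d^{-p/2})/(pa)$, we get
\[
2|m_v(T)|\ \ge\ \frac{c}{2(2R)^p}\cdot\frac{\epsilon^p-d^{-p/2}}{pa}-\frac R{\sqrt d}
\ \xrightarrow[d\to\infty]{}\ \frac{c\,\epsilon_1^p}{2pa}.
\]
Hence $|m_v(T)|\ge\epsilon_2:=c\,\epsilon_1^p/(8pa)$ for all large $d$, which proves (i). \qed

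\end{document}
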